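# Query Complexity of BIC Subset Selection and Its Application to Bisection Grover's Search

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Bisection Grover's search (BGS) minimizes the BIC over the $D=2^p$ subsets of $p$ predictors with about $\sqrt D$ comparisons of BIC values. This rate is optimal for an arbitrary list of $D$ numbers. The BIC values of a linear regression, however, depend on only $O(p^2)$ parameters. In this article, we ask whether a search that sees the design only through comparisons can exploit this structure. We show that, in the worst case over designs, it can save at most a power of $\log D$. For every sufficiently large sample size $n\ge 2p$, we construct Gaussian linear models in which BIC selects the true subset with high probability, yet finding it takes $\Omega(D/p^{9/2})$ classical or $\Omega(\sqrt D/p^{9/4})$ quantum comparisons. The designs have full rank but are ill-conditioned. The bounds use no complexity assumption. They persist if the search also receives BIC values at any prescribed finite precision, and the number of better subsets up to an error of one. In contrast, $O(p^3)$ exact counts suffice for all full-rank data without ties.

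**KEYWORDS**

Comparison oracle; Grover's algorithm; Lower bound; Quantum counting; Variable selection

## 1. Introduction

A quantum algorithm has an advantage only if no classical algorithm can match it. Ma et al. (2025) proposed bisection Grover's search (BGS) for best subset selection and measured its speed-up against exhaustive search. That benchmark is appropriate if the criterion has no usable structure. In this article, we examine whether it is appropriate for linear regression.

**Brief context and background.** Let $X$ be an $n\times p$ design matrix and $y\in\mathbb R^n$ a response. For $A\subseteq\{1,\dots,p\}$, let $\mathrm{RSS}(A)$ be the minimum of $\|y-X\beta\|^2$ over vectors $\beta$ supported on $A$. Up to an additive constant, the Bayesian information criterion is

$$\mathrm{BIC}(A)=|A|\log n+n\log \mathrm{RSS}(A). \tag{1}$$

BGS keeps a benchmark subset. Its local evaluation function reports whether another subset has a smaller BIC than the benchmark. Quantum counting estimates how many subsets do, and Grover's operations find one of them. The search therefore depends on the data only through the ranking of the $D=2^p$ subsets.

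**The structure of BIC rankings.** Very few rankings can occur. All values of (1) are functions of the Gram matrix of $(X,y)$, which limits the number of rankings to $2^{O(p^3)}$. Counting alone would thus allow a classical search with polynomially many comparisons. Such a search does exist for any criterion that is additive over the predictors, on any family of admissible subsets. Cohen-Addad et al. (2025), building on Kane et al. (2017), show that $\tilde O(p^2)$ comparisons suffice in that case.

In the literature, the rate $\sqrt D$ is justified by the lower bound of Bennett et al. (1997) for unstructured search. Dürr and Høyer (1996) attain this rate for minimum finding, and Zhong et al. (2021) use it as the benchmark for quantum subset selection. The bound applies to regression only if regression data can produce its hard instances. Cover and Van Campenhout (1977) deduce the need for exhaustive measurement selection from the realizability of all monotone orderings. Regression on $p$ scalar predictors has too few rankings for that argument. Running-time lower bounds for sparse regression cover algorithms that read the data, but rest on complexity assumptions (Natarajan 1995; Zhang, Wainwright, and Jordan 2014; Gupte and Vaikuntanathan 2021). One of these assumptions, the weighted clique hypothesis, has since been refuted (Alman and Vassilevska Williams 2026). We know of no published lower bound of order $2^{p-o(p)}$ for comparisons of least squares fits.

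Our methodological contribution is a family of designs in which any one of $D/p^{O(1)}$ subsets can be the true model while the ranking of the others stays almost unchanged. The difficulty is that each predictor appears in half of all subsets. Changing the design to favor one subset also changes the fit of the others, and an exact comparison can detect an arbitrarily small change.

Our theoretical contribution is to determine, up to powers of $\log D$, the worst-case number of classical and quantum comparisons needed to minimize (1). The lower bound holds under a correctly specified Gaussian model and allows comparisons between subsets of all sizes. We also obtain the exact order for finite-precision BIC values, and a polynomial upper bound when the counts that BGS estimates are supplied exactly.

## 2. Methods

### 2.1. Overview

A search algorithm knows $n$ and $p$ and has unlimited computing power. It learns about the design only through queries of the following kinds.

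- A *comparison* takes $(A,B)$ and reports whether $\mathrm{BIC}(A)<\mathrm{BIC}(B)$. This is the local evaluation function of BGS with benchmark $B$.
- A *rounded value* takes $A$ and returns $\mathrm{BIC}(A)$ rounded to the nearest multiple of a given $\Delta>0$.
- An *exact count* takes $A$ and returns $D_A=\#\{B:\mathrm{BIC}(B)<\mathrm{BIC}(A)\}$.
- A *near-exact count* returns an integer within one of $D_A$. The algorithm must work whichever such integers are returned.

A quantum algorithm may query in superposition. We call $A$ a *neighbor* of $R$ if it is obtained from $R$ by adding or deleting one predictor.

The construction has two parts. We first build a matrix in which many subsets of size $k=\lfloor p/2\rfloor$ are collinear. We then perturb it so that exactly one of them can use its collinearity to fit a strong signal. The first part adapts the modified moment curves used in lower bounds for detecting affine degeneracy (Erickson and Seidel 1995; Erickson 1999) and the power-sum codes of Graham and Sloane (1980).

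### 2.2. A Matrix with Many Collinear Subsets

Let $p\ge6$. Group the $k$-subsets $A$ of $\{1,\dots,p\}$ by the pair $(\sum_{j\in A}j,\ \sum_{j\in A}j^2)$. Let $\mathcal C$ be a largest group, and let $N=|\mathcal C|$.

Write $P_A(t)=\prod_{j\in A}(t-j)$. The polynomials $P_C$, $C\in\mathcal C$, share their three leading terms,

$$\pi(t)=t^k-c_1t^{k-1}+c_2t^{k-2}.$$

Fix a transcendental number $\theta>p$, and put $\psi(t)=t^{k-1}+(\theta-c_1)t^{k-2}$. Define

$$z(t)=\big(1,t,\dots,t^{k-3},\pi(t),\psi(t)\big)^\top,\qquad Z=\big(z(1),\dots,z(p)\big)\in\mathbb R^{k\times p}.$$

Let $u=(0,\dots,0,1)^\top\in\mathbb R^k$, and let $h\in\mathbb R^p$ have entries $h_j=1/(\theta-j)$. For a subset $A$, let $V_A$ be the span of the corresponding columns of $Z$. Let $\mathcal S_A$ be the set of solutions of $Z\beta=u$ supported on $A$.

For $R\in\mathcal C$, let $E_R$ be the $k\times p$ matrix whose $j$th column is the derivative $z'(j)$ if $j\notin R$, and zero otherwise. We also use a reference label $R=0$. For this label every column is $z'(j)$, and $C\setminus R$ means $C$.

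**Lemma 2.1.** The following statements hold.

(i) $N\ge D/(9p^{9/2})$, and distinct members of $\mathcal C$ have a symmetric difference of size at least four.

(ii) Any $k-1$ columns of $Z$ are independent, and any $k+1$ columns span $\mathbb R^k$. A set of $k$ columns is dependent if and only if it belongs to $\mathcal C$. If $|A|\le k-2$, then $u\notin V_A$.

(iii) For $C\in\mathcal C$, the set $\mathcal S_C$ is a line $\{b_C+s\,a_C:s\in\mathbb R\}$, where $a_C$ has support $C$. On this line, $h^\top\beta=1/P_C(\theta)$. These $N$ numbers are distinct.

(iv) For $C\in\mathcal C$, the hyperplane $V_C$ has a normal $\nu_C$ such that $\nu_C^\top E_Ra_C=\sum_{j\in C\setminus R}(\theta-j)$ for every label $R$.

The proof is given in Section A of the supplementary materials. The sum in (iv) is zero when $C=R$ and positive otherwise.

### 2.3. Designs That Hide the True Model

Append to $Z$ the rows $h^\top,\rho_1^\top,\dots,\rho_{p-k-1}^\top$ to form a $p\times p$ matrix $M$. Let $W$ be an invertible $k\times k$ matrix. Both $W$ and the $\rho_i$ are generic, in a sense specified in Section B. For a small $\delta>0$ and a large $\mu>0$, define

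$$X_R=\begin{pmatrix}W(\mu Z+\delta^3E_R)\\ h^\top\\ \delta^4\rho_1^\top\\ \delta^5\rho_2^\top\\ \vdots\\ \delta^{p-k+2}\rho_{p-k-1}^\top\\ 0_{(n-p)\times p}\end{pmatrix},\qquad m=\begin{pmatrix}\mu Wu\\0\\ n\\0\\ \vdots\\0\\0_{n-p}\end{pmatrix}. \tag{2}$$

The response will have mean close to $m$. We write $\mathrm{RSS}_R$ and $\mathrm{BIC}_R$ for the quantities computed from $(X_R,y)$.

The first block has so much weight that it acts as the constraint $Z\beta=u$. For $C\in\mathcal C$, this constraint leaves the direction $a_C$ free. Fitting the signal in row $k+2$ requires a move of order $\delta^{-4}$ in that direction. The term $\delta^3E_R$ blocks the move unless $C=R$.

The strength of the blocking depends on $R$, so it could reveal $R$ through the ranking. The row $h^\top$ prevents this. It is constant on each line $\mathcal S_C$ and separates the members of $\mathcal C$ by amounts that do not shrink with $\delta$. Some comparisons near $C$ are still decided by $E_R$, but they detect only the sign of the sum in Lemma 2.1(iv).

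### 2.4. Bisection with Exact Counts

With exact counts, one can bisect the set of possible rankings. We identify a ranking without ties with the bijection $A\mapsto D_A$. Algorithm 1 is a version of the halving algorithm (Littlestone 1988).

**Algorithm 1** Bisection of rankings

> **Input:** $n$, $p$, and access to exact counts.
>
> **Initialization:** Let $\mathcal V$ be the set of rankings without ties that arise from some $(X,y)$ of rank $p+1$.
>
> **repeat**
>
> (a) If there is a subset $A$ for which no value of $D_A$ is shared by more than half of $\mathcal V$, choose it. Otherwise, choose the subset $A$ whose majority value is zero.
>
> (b) Query $D_A$, and delete from $\mathcal V$ the rankings that disagree with the answer.
>
> **until** $D_A=0$.
>
> **Output:** $A$.

## 3. Theoretical Analysis

We first describe the rankings produced by (2) and then derive the query bounds. The proofs are in Sections B–D of the supplementary materials.

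**Theorem 3.1 (Hiding the true model).** For every $\alpha\in(0,1)$ there is an $n_0$ with the following property. Let $p\ge6$, $n\ge\max(2p,n_0)$, and $\Delta>0$. The parameters in (2) can be chosen so that all the designs have rank $p$ and the following holds for each $R\in\mathcal C$.

There is a vector $\gamma_R$ with support $R$ and $\|X_R\gamma_R-m\|\le\alpha$. Moreover, with probability at least $1-\alpha$ over $y\sim\mathcal N(m,I_n)$:

(a) $\mathrm{BIC}_R(A)\ge \mathrm{BIC}_R(R)+\frac12\log n$ for all $A\ne R$;

(b) $\mathrm{BIC}_R$ and $\mathrm{BIC}_0$ order any two subsets $A,B\ne R$ in the same way, unless both are neighbors of $R$;

(c) $\mathrm{BIC}_R(A)$ and $\mathrm{BIC}_0(A)$ have the same rounded value for all $A\ne R$.

*Remark.* The margin in (a) has the largest possible order, since adding one predictor never raises the BIC by more than $\log n$.

**Corollary 3.2 (Query lower bound).** In the setting of Theorem 3.1, draw $R$ uniformly from $\mathcal C$ and let

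$$y=X_R\gamma_R+\varepsilon,\qquad \varepsilon\sim \mathcal N(0,I_n).$$

Then $R$ minimizes the BIC with probability at least $1-2\alpha$. Suppose an algorithm makes at most $T$ queries, each a comparison, a rounded value, or a near-exact count. For an admissible choice of the near-exact counts, it outputs the BIC minimizer with probability at most

$$2\alpha+\frac{1+2T}{N}\quad\text{(classical)},\qquad\qquad 2\alpha+\frac{(1+3T)^2}{N}\quad\text{(quantum)}. \tag{3}$$

In particular, for $\alpha=1/12$, success with probability $2/3$ requires $\Omega(D/p^{9/2})$ classical or $\Omega(\sqrt D/p^{9/4})$ quantum queries.

*Remark.* The bounds hold even if the algorithm is given $y$ and the list of all candidate designs.

If only rounded values are available, the powers of $p$ can be removed in the worst case over the data.

**Theorem 3.3 (Finite precision).** Let $n>p\ge2$ and $0<\Delta\le\log n$. There is a response $y$ such that, for every nonempty proper subset $R$, some design of rank $p$ makes the rounded BIC negative at $R$ and zero at every other subset. Consequently, minimizing the rounded BIC from rounded values, with success probability $2/3$, takes $\Theta(D)$ classical and $\Theta(\sqrt D)$ quantum queries in the worst case.

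The last result shows that Corollary 3.2 fails for exact counts.

**Theorem 3.4 (Exact counts).** Let $n>p\ge4$. If $(X,y)$ has rank $p+1$ and no two subsets have the same BIC, Algorithm 1 finds the BIC minimizer with at most $(p+1)^2(p+2)+1$ queries.

*Remark.* The data in Corollary 3.2 meet these conditions almost surely. On the same data, an error of one in the counts thus raises the number of queries from polynomial to exponential in $p$. Theorem 3.4 bounds queries only, and we do not claim that Algorithm 1 runs in polynomial time.

## 4. Application to BGS

Each Grover's operation in BGS makes one comparison query, including the controlled operations used for quantum counting. Ma et al. (2025) bound the expected number of operations by $O(\sqrt D(\log D)^2)$. Corollary 3.2 also applies to expected costs. Indeed, an algorithm with success probability $3/4$ still succeeds with probability $2/3$ when stopped at twelve times its expected cost.

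Three consequences follow for the worst case over linear regressions.

First, no quantum comparison algorithm can improve the bound for BGS by more than a factor $O((\log D)^{17/4})$. For the algorithm of Dürr and Høyer (1996), the factor is $O((\log D)^{9/4})$.

Second, the nearly quadratic saving in queries holds against every classical search based on comparisons and finite-precision BIC values. This includes stepwise, genetic, and branch-and-bound searches whenever they use only that information.

Third, better approximate counting cannot change the exponent. The lower bound remains even if one query returns the number of better subsets to within one.

## 5. Conclusion

In this article, we showed that the algebraic structure of least squares saves at most a power of $\log D$ in the worst-case number of BIC comparisons. This is so even when the Gaussian linear model is correct and BIC identifies it by a wide margin.

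The lower bounds have two restrictions. They do not apply to algorithms that read the design, and in (2) such an algorithm could recover $R$ from the matrix itself. The designs are also severely ill-conditioned, so the results do not describe typical CITE-seq data. It remains open how many comparisons are needed under a bounded condition number, and whether the factor $p^{9/2}$ can be removed for exact comparisons.

## Supplementary Materials

### A. Proof of Lemma 2.1

(i) For a uniform random $k$-subset, the two sums have variances at most $kp^2/4$ and $kp^4/4$. By Chebyshev's inequality, at least half of the $k$-subsets have sums within $\sqrt k\,p$ and $\sqrt k\,p^2$ of the respective means. These subsets fall into at most

$$(2\sqrt k\,p+1)(2\sqrt k\,p^2+1)\le 4.5\,kp^3$$

groups. The bound on $N$ follows from $\binom pk\ge D/(2\sqrt p)$ and $k\le p/2$. Two $k$-subsets that differ by one exchange have different sums, which gives the second claim.

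(ii) Identify $\nu\in\mathbb R^k$ with the polynomial $\nu^\top z(t)$. These polynomials form the space $\mathcal P=\mathcal P_0\oplus\mathbb R\psi$, where $\mathcal P_0=\operatorname{span}(1,\dots,t^{k-3},\pi)$. The orthogonal complement of $V_A$ consists of the members of $\mathcal P$ that vanish on $A$.

A member of $\mathcal P$ with rational coefficients lies in $\mathcal P_0$. To see this, write it as $a\pi+b\psi$ plus lower terms. Its coefficients of $t^k$ and $t^{k-1}$ show that $a$ and $b$ are rational. Its coefficient of $t^{k-2}$ then forces $b=0$, since $\theta$ is irrational.

If $|A|=k-1$, the polynomials of degree at most $k$ vanishing on $A$ form a plane. This plane contains $P_A$, which is not in $\mathcal P_0$ and hence not in $\mathcal P$. Thus $\dim V_A=k-1$.

If $|A|=k$, the columns are dependent exactly when $P_A\in\mathcal P$. This means $P_A\in\mathcal P_0$, that is, $A\in\mathcal C$. By (i), every set of size $k+1$ has a $k$-subset outside $\mathcal C$, so it spans.

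If $|A|\le k-2$, subtract from $\psi$ a polynomial of degree at most $k-3$ that agrees with it on $A$. The result is orthogonal to $V_A$ but not to $u$.

(iii) For a polynomial $f$ of degree at most one, put $\beta_j=f(j)/P_C'(j)$ for $j\in C$, and $\beta_j=0$ otherwise. For any polynomial $F$, the residue theorem shows that $\sum_jF(j)\beta_j$ is the coefficient of $1/t$ in the expansion of $Ff/P_C$ at infinity.

This coefficient is zero if $\deg F\le k-3$ or $F=P_C$, and hence also if $F=\pi$. Since $\psi/P_C=t^{-1}+\theta t^{-2}+O(t^{-3})$, it equals $f(\theta)$ if $F=\psi$. Therefore $Z\beta=f(\theta)u$. Partial fractions give $h^\top\beta=f(\theta)/P_C(\theta)$.

Take $f=1$ for $b_C$ and $f=\theta-t$ for $a_C$. Since $\dim V_C=k-1$, the resulting line is all of $\mathcal S_C$. The values $P_C(\theta)$ are distinct because $\theta$ is transcendental.

(iv) Let $\nu_C$ correspond to $P_C$. Then $\nu_C^\top z'(j)=P_C'(j)$, while $(a_C)_j=(\theta-j)/P_C'(j)$ for $j\in C$. ∎

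### B. Proof of Theorem 3.1

Call a subset $A$ *deficient* if $u\notin V_A$, *spanning* if $V_A=\mathbb R^k$, and *critical* otherwise. By Lemma 2.1, the critical sets are the members of $\mathcal C$ and some sets of size $k-1$. Each of them spans a hyperplane.

Deficient sets have independent columns. Distinct deficient sets also have distinct spans. Otherwise their union would be dependent without spanning, so it would belong to $\mathcal C$ and its span would contain $u$.

**Step 1: Choice of the fixed parameters.** Take a transcendental $\theta>p+2/\alpha$.

The first $k+1$ rows of $M$ are independent on any $k+2$ columns. Indeed, suppose $F+c/(\theta-t)$ vanishes at $k+2$ points, with $F\in\mathcal P$. Then $(\theta-t)F+c$ has more roots than its degree allows, so $c=0$ and $F=0$. For generic $\rho_i$, we therefore have the following property.

> (M) For every $A$ with $|A|\ge k+2$, the first $|A|$ rows of $M$ are independent on the columns in $A$.

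In particular, $M$ is invertible, so each $X_R$ has rank $p$ for large $\mu$. Since $Za_C=0$ and $h^\top a_C=0$, property (M) also gives $\rho_1^\top a_C\ne0$.

For deficient $A$, let $d_A=\min_{v\in V_A}\|W(u-v)\|^2>0$. If $A\ne B$ are deficient, then $d_B/d_A$ is a nonconstant rational function of $W$. To check this, assume $V_B\not\subseteq V_A$. An inner product with $u\perp V_B$ gives $d_B\ge d_A$. An inner product in which $u$ is orthogonal to $V_A$ but not to $V_B$ gives $d_B<d_A$. The latter exists because some hyperplane contains $V_A$ but neither $u$ nor $V_B$. A generic $W$, rescaled if necessary, thus has the following property.

> (W) The numbers $|A|\log n+n\log d_A$, over deficient $A$, are distinct, and none is an odd multiple of $\Delta/2$.

We restrict $\mu$ to values for which $2n\log\mu$ is a multiple of $\Delta$.

For each critical $F$, choose a normal $\nu_F$ of $V_F$ with $\|W^{-\top}\nu_F\|=1$. For $C\in\mathcal C$, take a positive multiple of the normal in Lemma 2.1(iv). Then

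$$H_R(C):=\nu_C^\top E_Ra_C>0\qquad\text{whenever }R\ne C. \tag{4}$$

Write the first $k$ coordinates of $y$ as $W(\mu u-\zeta)$. The vector $\xi=(\zeta,y_{k+1},\dots,y_n)$ has a density that does not depend on $\delta$ or $\mu$. Each $\nu_F^\top\zeta$ is standard normal. Put $Y_l=\sum_{i>l}y_i^2$ and

$$q(\beta)=(y_{k+1}-h^\top\beta)^2+\sum_{i=1}^{p-k-1}\big(y_{k+1+i}-\delta^{3+i}\rho_i^\top\beta\big)^2+Y_p.$$

Then

$$\mathrm{RSS}_R(A)=\min_{\operatorname{supp}\beta\subseteq A}\ \big\|W\{\mu(Z\beta-u)+\delta^3E_R\beta+\zeta\}\big\|^2+q(\beta). \tag{5}$$

In Steps 2–4 we fix $\xi$ outside a null set. A statement holds *eventually* if it holds for every sufficiently small $\delta$ and, given $\delta$, every sufficiently large $\mu$.

**Step 2: The limit $\mu\to\infty$.** If $A$ is deficient, its columns in $Z$ are independent. Dividing (5) by $\mu^2$ gives

$$\mathrm{RSS}_R(A)/\mu^2\to d_A. \tag{6}$$

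If $F$ is critical, then

$$\mathrm{RSS}_R(F)\to\phi_R(F):=\min_{\beta\in\mathcal S_F}\ \big(\nu_F^\top\zeta+\delta^3\nu_F^\top E_R\beta\big)^2+q(\beta). \tag{7}$$

For the upper bound, insert $\beta+\beta'/\mu$ in (5), with $\beta\in\mathcal S_F$ and $\beta'$ supported on $F$. Then use $\min_{v\in V_F}\|W(v+x)\|=|\nu_F^\top x|$.

For the lower bound, the minimizers in (5) stay bounded because the minimum is bounded and $M$ is invertible. Their limit points lie in $\mathcal S_F$. The same identity bounds the first term of (5) from below by the first term of (7).

If $A$ is spanning, let $\beta_A$ minimize $q$ on $\mathcal S_A$, and put $\phi(A)=q(\beta_A)$. Let $\lambda_A$ be the Lagrange multiplier, defined by $\partial_jq(\beta_A)=z(j)^\top\lambda_A$ for $j\in A$. None of these depends on $R$. We claim that

$$\mathrm{RSS}_R(A)=\phi(A)-\mu^{-1}\lambda_A^\top\big(\zeta+\delta^3E_R\beta_A\big)+O(\mu^{-2}). \tag{8}$$

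With $\tilde Z=Z+\mu^{-1}\delta^3E_R$, the optimality conditions for (5) can be written as

$$\partial_jq(\beta)=(\tilde Z^\top\lambda)_j\quad(j\in A),\qquad \tilde Z\beta-u+\mu^{-1}\zeta=-\tfrac12\mu^{-2}(W^\top W)^{-1}\lambda.$$

This linear system is nonsingular at $\mu^{-1}=0$, since $A$ spans and $q$ is strictly convex along $\ker Z$. Hence $(\beta,\lambda)=(\beta_A,\lambda_A)+O(\mu^{-1})$. The first term of (5) is then $O(\mu^{-2})$, and

$$q(\beta)=\phi(A)+\lambda_A^\top(Z\beta-u)+O(\mu^{-2}).$$

Substituting the second optimality condition gives (8).

**Step 3: The limit $\delta\to0$.** If $F$ is critical of size $k-1$, then $\mathcal S_F$ is a single point $\beta_F$, and

$$\phi_R(F)=(\nu_F^\top\zeta)^2+(y_{k+1}-h^\top\beta_F)^2+Y_{k+1}+2\delta^3(\nu_F^\top\zeta)\,\nu_F^\top E_R\beta_F+O(\delta^4). \tag{9}$$

If $C\in\mathcal C$ and $C\ne R$, put $\ell(C)=\{y_{k+1}-1/P_C(\theta)\}^2+Y_{k+1}$. Substituting $\beta=b_C+\delta^{-3}s\,a_C$ turns the objective in (7) into

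$$\{\nu_C^\top\zeta+sH_R(C)\}^2+\ell(C)-2\delta s\,y_{k+2}\,\rho_1^\top a_C+O\big(\delta^2(1+s^2)\big).$$

Minimizing over $s$ gives

$$\phi_R(C)=\ell(C)+2\delta\,\frac{y_{k+2}\,(\rho_1^\top a_C)\,(\nu_C^\top\zeta)}{H_R(C)}+O(\delta^2). \tag{10}$$

For the subset $R$ itself, $E_R\beta=0$ on $\mathcal S_R$. Substituting $\beta=b_R+\delta^{-4}s\,a_R$ gives

$$\phi_R(R)\to\ell_R^*:=U_R+Y_{k+2},\qquad U_R=(\nu_R^\top\zeta)^2+\{y_{k+1}-1/P_R(\theta)\}^2. \tag{11}$$

If $A$ is spanning of size $k$, then $\mathcal S_A$ is a single point, and

$$\phi(A)=(y_{k+1}-h^\top\beta_A)^2+Y_{k+1}+O(\delta^4). \tag{12}$$

If $|A|\ge k+2$, property (M) shows that the fitted values in rows $k+1,\dots,|A|$ are affine coordinates $s$ on $\mathcal S_A$. The fitted values in later rows are $O(\delta(1+\|s\|))$. Hence $\phi(A)\to Y_{|A|}$.

If $|A|=k+1$, then $\phi(A)$ is a rational function of $\delta$ that is bounded near zero, so it has a limit. Comparison with a superset of size $k+2$ shows that this limit is at least $Y_{k+2}$.

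Thus every nondeficient $A\ne R$ has an iterated limit $\ell(A)$ of $\mathrm{RSS}_R(A)$ that does not depend on $R$. These limits satisfy

$$\ell(A)\ge Y_{k+1}\ \text{ if }|A|\le k,\qquad \ell(A)\ge Y_{\max(|A|,\,k+2)}\ \text{ if }|A|>k. \tag{13}$$

**Step 4: Proof of (b) and (c).** Each $\ell(A)$ is $Y_p$ plus a function of $(\zeta,y_{k+1},\dots,y_p)$. The variable $Y_p$ is independent of these coordinates and has a density. Almost surely, therefore, the limits $|A|\log n+n\log\ell(A)$ avoid the odd multiples of $\Delta/2$, and they differ for sets of different sizes.

Together with (6) and (W), this shows that (c) holds eventually. It also gives (b) when one of the two sets is deficient or their sizes differ. Three cases remain, each with $A\ne B$ nondeficient and of equal size.

*Case 1: $|A|=|B|=k-1$.* If $V_A\ne V_B$, the normals are not parallel. The leading terms in (9) then differ almost surely, and they decide the comparison.

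If $V_A=V_B$, then $C=A\cup B$ belongs to $\mathcal C$, and $\beta_A-\beta_B=c\,a_C$. Here $c\ne0$, since $A\cap B$ has size $k-2$ and is deficient. The leading terms in (9) agree, and

$$\phi_R(A)-\phi_R(B)=2\delta^3c\,(\nu_C^\top\zeta)\,H_R(C)+O(\delta^4).$$

By (4), the sign is eventually the same for all labels $R\ne C$. If $R=C$, both sets are neighbors of $R$.

*Case 2: $|A|=|B|=k$, with $A\in\mathcal C$.* If $\ell(A)\ne\ell(B)$, the limits decide the comparison. By Lemma 2.1(iii), this is almost surely the case when $B\in\mathcal C$.

Otherwise $B$ is spanning and $\ell(A)=\ell(B)$. By (12), the term of order $\delta$ in (10) then decides the comparison. This term is almost surely nonzero, and by (4) its sign is the same for all $R\ne A$.

*Case 3: $A$ and $B$ are spanning.* Let $L$ consist of the last $p-k$ rows of $M$, and let $y_L=(y_{k+1},\dots,y_p)^\top$. The map $L$ is injective on $\ker Z$.

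Suppose first that $\mathcal S_A\ne\mathcal S_B$. At $\delta=1$, the quantity $\phi(A)-\phi(B)$ is the difference of the squared distances from $y_L$ to the distinct affine spaces $L\mathcal S_A$ and $L\mathcal S_B$. It is almost surely nonzero. Being rational in $\delta$, it is then nonzero for all small $\delta$. By (8), it decides the comparison for every $R$.

Suppose next that $\mathcal S_A=\mathcal S_B$, and put $F=A\cap B$. Then $\mathcal S_F=\mathcal S_A$, so $|F|-\dim V_F=|A|-k$. Since $|F|<|A|$, the set $F$ is critical, and $A=F\cup\{e\}$, $B=F\cup\{e'\}$ for some $e\ne e'$.

The minimizers coincide, say $\beta_A=\beta_B=\beta^*$. The difference of the multipliers is orthogonal to $V_F$, so $\lambda_A-\lambda_B=\tau\nu_F$, with $\tau$ independent of $R$. By (8),

$$\mathrm{RSS}_R(A)-\mathrm{RSS}_R(B)=-\mu^{-1}\tau\,\big(\nu_F^\top\zeta+\delta^3\nu_F^\top E_R\beta^*\big)+O(\mu^{-2}). \tag{14}$$

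We check that $\tau\ne0$. Since $B$ spans, there is a $v\in\ker Z$ supported on $A\cup B$ with $v_e=1$. The definition of the multipliers gives

$$\nabla q(\beta^*)^\top v=z(e)^\top(\lambda_A-\lambda_B)=\tau\,\nu_F^\top z(e).$$

At $\delta=1$, the left side equals $-2(y_L-L\beta^*)^\top Lv$, where $L\beta^*$ is the projection of $y_L$ on $L\mathcal S_F$. The vector $Lv$ is not parallel to $L\mathcal S_F$, because $v_e\ne0$. The left side is therefore a nonconstant affine function of $y_L$, and it is almost surely nonzero. Since $\tau$ is rational in $\delta$, it is nonzero for all small $\delta$.

It remains to find the sign of the bracket in (14). If $|F|=k-1$, then $\beta^*$ does not depend on $\delta$, and the bracket tends to $\nu_F^\top\zeta\ne0$ for every $R$.

If $F\in\mathcal C$, then $\beta^*=b_F+\delta^{-4}s^*a_F$, where $s^*\to y_{k+2}/\rho_1^\top a_F\ne0$. The bracket equals $\delta^{-1}s^*H_R(F)+O(1)$. By (4), its sign is eventually the same for all $R\ne F$. If $R=F$, both $A$ and $B$ are neighbors of $R$.

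Hence (b) holds eventually, almost surely.

**Step 5: Proof of (a).** Fix $R\in\mathcal C$. Consider the event on which

$$Y_p\ge n/3,\qquad Y_{k+2}\le 3n/2,\qquad y_{k+2}\ge n/2,$$

and

$$U_R+\sum_{i=k+3}^{k+d}y_i^2\le\frac d7\log n\qquad(1\le d\le p-k).$$

Its probability tends to one as $n\to\infty$, uniformly in $R$ and in $p\le n/2$. The first three conditions follow from Chebyshev's inequality. For the last, $U_R$ is uniformly bounded in probability, and the running averages of independent $\chi^2_1$ variables have an almost surely finite supremum. Choose $n_0\ge24$ so that the probability is at least $1-\alpha/2$ for $n\ge n_0$.

On this event, let $|A|=k+d$ with $d\ge1$. By (11) and (13), we have $\ell(A)\ge n/3$ and $\ell_R^*-\ell(A)\le(d/7)\log n$. Thus

$$n\log\{\ell_R^*/\ell(A)\}\le\tfrac37\,d\log n,$$

and the limit of $\mathrm{BIC}_R(A)-\mathrm{BIC}_R(R)$ is at least $\frac47\log n$.

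If $A\ne R$ is nondeficient and $|A|\le k$, then $|A|\ge k-1$ and $\ell(A)\ge n^2/4$, while $\ell_R^*\le2n$. The limiting difference is at least $n\log(n/8)-\log n\ge\log n$. For deficient $A$, the difference diverges by (6). So (a) holds eventually on this event.

**Step 6: Choice of $\delta$ and $\mu$.** Let $\gamma_R$ be the point of $\mathcal S_R$ with $\delta^4\rho_1^\top\gamma_R=n$. Its coefficient along $a_R$ has order $\delta^{-4}$, so its support is $R$ for small $\delta$.

The vector $X_R\gamma_R-m$ vanishes in rows $1,\dots,k$ and in row $k+2$. It equals $1/P_R(\theta)\le\alpha/2$ in row $k+1$, and it is $O(\delta)$ elsewhere. Its norm is therefore at most $\alpha$ for small $\delta$.

Finally, apply Fatou's lemma first in $\mu$ and then along a sequence $\delta\to0$. For each $R$, this gives

$$\liminf_{\delta\to0}\ \liminf_{\mu\to\infty}\ \mathbb P\{\text{(a), (b), and (c) hold}\}\ge1-\alpha/2.$$

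Since $\mathcal C$ is finite, one nonrandom pair $(\delta,\mu)$ works for all $R$. ∎

### C. Proofs of Corollary 3.2 and Theorem 3.3

We use the following form of the hybrid argument of Bennett et al. (1997).

**Lemma C.1.** Let $O_0$ and a finite family $\{O_R\}$ be oracles. Suppose each query is answered differently from $O_0$ by at most two of the $O_R$. Let $p_R$ be the probability that a $T$-query algorithm outputs $R$ when given $O_R$. Then $\sum_Rp_R\le1+2T$ for a classical algorithm, and $\sum_Rp_R\le(1+3T)^2$ for a quantum algorithm.

*Proof.* In the classical case, fix the random choices and run the algorithm on $O_0$. At most $2T$ of the oracles would change an answer. All the others lead to the same output, which is correct for at most one of them.

In the quantum case, defer all measurements. Let $\varphi_t$ be the state before query $t$ in the run on $O_0$. Let $\Pi_R$ project on the queries that $O_R$ answers differently. The final states on $O_R$ and $O_0$ are at distance

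$$r_R\le2\sum_{t=1}^T\|\Pi_R\varphi_t\|.$$

Since $\sum_R\|\Pi_R\varphi_t\|^2\le2$, the Cauchy–Schwarz inequality gives $\sum_Rr_R^2\le8T^2$. Let $p_R^0$ be the probability of output $R$ on $O_0$. Then $\sqrt{p_R}\le\sqrt{p_R^0}+r_R$ and $\sum_Rp_R^0\le1$. Hence $(\sum_Rp_R)^{1/2}\le1+\sqrt8\,T$. ∎

*Proof of Corollary 3.2.* The laws $\mathcal N(X_R\gamma_R,I_n)$ and $\mathcal N(m,I_n)$ are within $\alpha$ in total variation. With Theorem 3.1(a), this gives the first claim. At a cost of $\alpha$ in the success probability, we may also take $y\sim\mathcal N(m,I_n)$, independently of $R$.

Fix $y$, and consider the labels $R$ for which (a)–(c) hold. Let $O_0$ answer all queries according to $(X_0,y)$. Let $O_R$ answer according to $(X_R,y)$, returning the count of $O_0$ whenever it is within one of the true count, and the true count otherwise.

Let $\mathcal B_R$ consist of $R$ and its neighbors. These sets are disjoint by Lemma 2.1(i). If $A\notin\mathcal B_R$, then (b) shows that the only comparison involving $A$ that can change is the one with $R$. Its count thus changes by at most one.

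By (b) and (c), $O_R$ therefore differs from $O_0$ only on queries that involve a member of $\mathcal B_R$. A query involves at most two subsets, so Lemma C.1 applies. By (a), the correct output is $R$. Averaging over $R$ and $y$, and adding $\alpha$ for the failure of (a)–(c), gives (3). ∎

*Proof of Theorem 3.3.* Choose $y$ with $\sum_{i>l}y_i^2=n^{-l/n}$ for $0\le l\le p$. Then $y_1,\dots,y_p$ are nonzero. Fix $R$, and let $r=|R|$ and $j\in R$. Write $e_i$ for the coordinate vectors and $1_R$ for the indicator vector of $R$.

Take a generic $p\times p$ matrix $K$ subject to $K1_R=e_{r+1}$. For every nonempty $A\ne R$, the minor on the first $|A|$ rows and the columns in $A$ is nonzero. If $A\not\supseteq R$, this holds because those columns are unconstrained. If $A\supsetneq R$, a column operation replaces column $j$ by $e_{r+1}$, the other columns are unconstrained, and $r+1\le|A|$.

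For $\eta>0$, let $X$ consist of

$$\operatorname{diag}(\eta,\eta^2,\dots,\eta^p)\,\big\{K+\eta\,(y_r/y_{r+1})\,e_re_j^\top\big\}$$

followed by $n-p$ zero rows. It has rank $p$ for small $\eta$.

For $A\ne R$, multiply the submatrix $X_A$ on the right by the inverse of its top square block. The result is the identity matrix above a block of order $O(\eta)$. The column span therefore tends to $\operatorname{span}(e_1,\dots,e_{|A|})$, and $\mathrm{BIC}(A)\to0$ as $\eta\to0$.

The span for $R$ is generated by the columns in $R\setminus\{j\}$ and by $X1_R$, which is proportional to $y_re_r+y_{r+1}e_{r+1}$. Hence $\mathrm{RSS}(R)\to n^{-(r+1)/n}$ and $\mathrm{BIC}(R)\to-\log n$. A small $\eta$ gives the stated rounded values.

Lemma C.1, applied to these $D-2$ oracles and the zero oracle, gives the lower bounds. Exhaustive search and the $O(\sqrt D)$-query minimum-finding algorithm of Dürr and Høyer (1996) give the upper bounds. ∎

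### D. Proof of Theorem 3.4

Let $G$ be the Gram matrix of $(X,y)$, and write $G_A$ for a principal submatrix. Then $\mathrm{RSS}(A)=\det G_{A\cup\{y\}}/\det G_A$. The ranking is determined by the signs of the polynomials

$$n^{|A|/n}\det G_{A\cup\{y\}}\det G_B-n^{|B|/n}\det G_{B\cup\{y\}}\det G_A.$$

There are $s=\binom D2$ of them. They have degree at most $d=2p+1$ in the $v=(p+1)(p+2)/2$ entries of $G$.

By Warren (1968), $s\ge v$ real polynomials of degree at most $d$ in $v$ variables have at most $(4eds/v)^v$ sign patterns without zeros. For $p\ge4$, we have $4eds/v\le4^{p+1}$. Initially, therefore,

$$\log_2|\mathcal V|\le(p+1)^2(p+2).$$

Suppose every subset has a majority value in step (a). Two subsets cannot have the same majority value, since some ranking would then give both the same count. The majority values thus form a permutation of $0,\dots,D-1$, and step (a) is well defined.

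In either branch of step (a), a nonzero answer deletes at least half of $\mathcal V$. The true ranking is never deleted. Hence at most $(p+1)^2(p+2)$ answers are nonzero. ∎
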